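# Sublinear approximation ratios for Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Survivable Network Design (SND) we are given a graph on $n$ nodes with nonnegative costs, and seek a cheapest subgraph with a prescribed number of internally disjoint paths for each of $h$ demand pairs. In Rooted SND all the pairs share a node, so serving each pair separately gives ratio $n-1$. Nutov [SODA 2009] asked whether a ratio sublinear in $n$ is possible, already for raising the rooted connectivity of an undirected graph by one.

We answer this in the affirmative. Our main result is a randomized algorithm for SND with ratio $(n+h)/2^{\Omega(\log^{1/3} n)}$, which is $n/2^{\Omega(\log^{1/3} n)}$ for Rooted SND. It applies to directed and undirected graphs, with arbitrary requirements and arbitrary edge-costs and node-costs. For any number of demand pairs we obtain a randomized algorithm with ratio $O(n/\log n)$.

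We also show that for edge-costs the integrality gap of the standard LP-relaxation of SND is $\Theta(n/\log n)$. The lower bound holds already for undirected rooted augmentation by one, so our rooted ratio beats this relaxation by more than any polylogarithmic factor.

## 1 Introduction

### 1.1 Problems considered and related work

Input graphs are simple, and may be directed or undirected. We write $\kappa_H(u,v)$ for the largest number of internally disjoint $uv$-paths in $H$, and $\log$ for the logarithm to base 2.

**Survivable Network Design (SND)**
*Instance:* A graph $G=(V,E)$ with nonnegative costs on its edges (and possibly on its nodes), and integer requirements $r(u,v)\ge 0$.
*Objective:* Find a cheapest subgraph $H$ with $\kappa_H(u,v)\ge r(u,v)$ for all $u,v$.

Let $n=|V|$, let $k$ be the largest requirement, and let $h$ be the number of *demand pairs*, that is, pairs with positive requirement. We assume that the instance is feasible and denote its optimum by $\mathsf{opt}$. In **Rooted SND** every demand pair consists of a root $s$ and a terminal $t\in T$. In **Rooted SND Augmentation**, moreover, all positive requirements equal $k$, and the edges of cost zero already give $k-1$ paths to every terminal.

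For edge-costs, the *standard LP* minimizes $\sum_e c_ex_e$ over $x\in[0,1]^E$. Every demand pair $u,v$ must admit a flow of value $r(u,v)$ when the edges have capacities $x$ and all other nodes have capacity 1. This is the flow form of the set-pair relaxation.

Nutov [16] gave an almost logarithmic ratio for the case of uniform requirements between all pairs. Constant ratios for this case were found recently [1, 7]. For other requirements, the known ratios for undirected graphs with edge-costs grow at least linearly with $k$:

- $O(k^3\log n)$ for SND [6];
- $O(k^2)$ for Rooted SND and $O(k)$ for Rooted SND Augmentation [17];
- $O(k+\log n)$ for raising the connectivity of given pairs by one in a $k$-connected graph [15].

When $k=\Theta(n)$, none of these is $o(n)$. Ratio $h$ is obtained by computing a min-cost flow for each pair. Ratio $O(n)$ follows from independent rounding of the LP and a union bound over all cuts. To our knowledge nothing better was known for large $k$, even for Rooted SND Augmentation. Among the open problems in [16] are whether SND has a ratio below $O(n^2)$, and whether undirected Rooted SND Augmentation has a ratio sublinear in $n$.

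Large requirements are the hard regime. In it, undirected problems are as hard as directed ones [13], and SND is Label-Cover hard [12], even in the rooted case [5]. Integrality gaps polynomial in $k$ appear in [3, 5]. In terms of $|T|$ alone, the trivial ratio is nearly optimal: the directed rooted problem is $\Omega(|T|/\log|T|)$-hard unless NP = ZPP [14].

### 1.2 Results and techniques

Our algorithms run in expected polynomial time and always return a feasible solution. The ratios refer to the expected cost. Theorems 1.1 and 1.2 hold for directed and undirected graphs, with edge-costs and node-costs.

**Theorem 1.1.** *SND with $h$ demand pairs admits a randomized approximation algorithm with ratio $(n+h)/2^{\Omega(\log^{1/3}n)}$. In particular, Rooted SND admits ratio $n/2^{\Omega(\log^{1/3}n)}$.*

**Theorem 1.2.** *SND admits a randomized $O(n/\log n)$-approximation algorithm. For edge-costs, this ratio holds relative to the standard LP.*

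**Theorem 1.3.** *The standard LP has integrality gap $\Omega(n/\log n)$ for undirected Rooted SND Augmentation, even if every edge of $G$ has cost 0 or 1.*

Thus the integrality gap is $\Theta(n/\log n)$, and Theorem 1.1 cannot be obtained by rounding the standard LP alone. Our ratios are still $n^{1-o(1)}$; we do not obtain $n^{1-\delta}$ for a constant $\delta>0$.

Theorem 1.1 is derived from an augmentation problem, in which every demand pair needs one more path in its own residual graph.

**Simultaneous Paths**
*Instance:* A set $V$ of $N$ nodes, distinct $s,z\in V$, a set $E$ of arcs called *links* with costs $c_e\ge0$, and sets $J_1,\dots,J_h$ of *free arcs*, where $h\le N^2$.
*Objective:* Find a cheapest $F\subseteq E$ such that every $J_t+F$ contains a directed $sz$-path.

**Theorem 1.4.** *Simultaneous Paths admits a randomized approximation algorithm with ratio $(N+h)/2^{\Omega(\log^{1/3}N)}$.*

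Suppose that we want to save a factor $D$. The optimal paths can be cut at $D^{O(1)}$ common nodes into *legs*, each of which is cheap or is a single link. We use a lifted LP that describes these nodes, and round it in two ways.

- Independent sampling at rate $N/D$ is affordable, but it leaves a few obstacles on each path.
- Recursive sampling of midpoints passes such obstacles, but it has an overhead of $X=D^{O(\log D)}$. We can therefore afford only a small fraction of these samples, and each use of one destroys most of the paths under consideration.

The main idea is to schedule the losses so that they do not accumulate. If a leg has many cheap detours, the surviving paths can spread out there, and this repairs earlier losses at smaller scales. We arrange that two losses at the same scale are always separated by a repair. A separation argument combines this schedule with the independent sample, and a second moment computation shows that some path survives.

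Several ingredients are borrowed. Classifying a pair by the number of nodes on its cheap paths is the thick/thin method for directed Steiner forests and spanners [8, 2]. Recursion on midpoints is used in [4], and recursive sampling from a lifted relaxation in [18]. The proof of Theorem 1.2 applies Janson's inequality in the manner of [9]. The construction for Theorem 1.3 uses padding in the style of [12].

## 2 Preliminaries

In **Arc-SND** the input is a simple digraph on $N$ nodes with arc costs, and the required paths need only be arc-disjoint. An *$st$-cut* is a node set $W$ with $s\in W$ and $t\notin W$. We write $\delta_H(W)$ for the set of arcs of $H$ that leave $W$. The LP for Arc-SND asks for $x\in[0,1]^E$ with $x(\delta_E(W))\ge r(s,t)$ for all $st$-cuts $W$.

SND reduces to Arc-SND with $N=2n$ in the usual way. Replace each undirected edge by two opposite arcs of the same cost. Then split each node $v$ into an arc $v^{in}v^{out}$ that carries the cost of $v$, and turn a demand $(u,v)$ into $(u^{out},v^{in})$. The nodes of demand pairs belong to every solution, so we pay for them separately. The reduction loses a factor of at most 2, and for edge-costs this also holds relative to the LP. Hence we prove Theorems 1.1 and 1.2 for Arc-SND. Throughout, $N$ exceeds a sufficiently large constant.

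A *$\rho$-sample* of $x\ge0$ contains each arc $e$ independently with probability $\min\{1,\rho x_e\}$. It misses a given arc set $Q$ with probability at most $e^{-\rho x(Q)}$. For $\pi:V\to\mathbb R$, an arc $uv$ is *ascending* if $\pi(v)>\pi(u)$.

**Lemma 2.1.** *Let $S$ be a $\rho$-sample of $x$, where $\rho\ge2$.*

(i) *If $x\le 1$, then with probability at least $1-e^{-N}$ every $W\subseteq V$ satisfies $|\delta_S(W)|\ge x(\delta_E(W))-16N/\rho$.*

(ii) *With probability at least $1-N^{-N}$, the following holds for every $\pi$: if no arc of $S$ is ascending, then the ascending arcs have total $x$-value at most $2N\ln N/\rho$.*

*Proof.* (i) Arcs with $\rho x_e\ge1$ are always sampled. Let $Q$ consist of the other arcs leaving $W$. The claim is clear if $x(Q)\le16N/\rho$. Otherwise Chernoff's bound gives $|S\cap Q|\ge\rho x(Q)/2\ge x(Q)$, except with probability $e^{-\rho x(Q)/8}\le e^{-2N}$. There are $2^N$ sets $W$.

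(ii) The set of ascending arcs depends only on the relative order of the values of $\pi$, so there are at most $N^N$ such sets. One whose $x$-value exceeds the stated bound is missed with probability at most $N^{-2N}$. □

Suppose that an arc set $H$ has $\lambda$ arc-disjoint $st$-paths and no more. Reversing the arcs of $\lambda$ such paths gives a *residual graph* $J$, and

$$|\delta_J(W)|=|\delta_H(W)|-\lambda\qquad\text{for every $st$-cut }W. \tag{2.1}$$

So $F\subseteq E\setminus H$ increases the $st$-connectivity exactly when $J+F$ has an $st$-path.

**Proof of Theorem 1.1, assuming Theorem 1.4.** Write the ratio of Theorem 1.4 as $O((N+h)/R^2)$, where $R=2^{\Omega(\log^{1/3}N)}$ and $R\le\sqrt N$. Let $H$ be an $(N/R)$-sample of an optimal LP solution. Its expected cost is at most $(N/R)\,\mathsf{opt}$.

While some pair is deficient, form an instance of Simultaneous Paths with links $E\setminus H$ and two new nodes $s,z$. For each deficient pair, the free arcs are its residual graph, an arc from $s$ to its source, and an arc from its sink to $z$. The optimum of this instance is at most $\mathsf{opt}$. Add to $H$ the solution given by Theorem 1.4.

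Every round increases the connectivity of every deficient pair. By Lemma 2.1(i) there are at most $16R$ rounds, except with probability $e^{-N}$, and there are never more than $N$. The expected total cost is $O((N+h)/R)\,\mathsf{opt}$. □

## 3 Algorithm for Simultaneous Paths (Proof of Theorem 1.4)

Let $\mathrm{dist}_t$ denote distances in $J_t+E$, where links have length $c_e$ and free arcs have length 0. The optimum lies between $\max_t\mathrm{dist}_t(s,z)$ and $h$ times this value, and the case $\mathsf{opt}=0$ is trivial. We try $O(\log N)$ scalings of the costs and keep the cheapest output, so we may assume that $1/2\le\mathsf{opt}\le1$. Set

$$d=\left\lfloor\tfrac1{70}\log^{1/3}N\right\rfloor,\qquad D=2^d,\qquad \eta=D^{-12},\qquad q=D^{13},$$

$$B=32d,\qquad X=2^{800d^2},\qquad Y=X^6,\qquad n_i=N/Y^i\quad(0\le i\le B).$$

Then $Y^B\le\sqrt N$, so $n_B\ge Y$. Also, $D$ grows faster than any fixed power of $\log N$. We compute a solution of expected cost $O((N+h)/D)$.

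### 3.1 The relaxation

**Definition 3.1.** A pair $(a,b)$ is *short* for $t$ if $\mathrm{dist}_t(a,b)\le\eta$, and is *long* otherwise. For a long pair let $U_t(a,b)=\{a,b\}$. For a short pair let
$$U_t(a,b)=\{v:\mathrm{dist}_t(a,v)+\mathrm{dist}_t(v,b)\le\eta\}.$$

The *dyadic intervals* are $[0,q]$ and the intervals obtained from it by repeated halving, down to length 1. There are fewer than $2q$ of them. The left and right halves of $I$ are denoted by $I'$ and $I''$.

Our relaxation is the following polynomial-size system in nonnegative variables, where $a,m,b$ range over $V$. The variables $x,y$ are common to all $t$ and satisfy

$$\sum_e c_ex_e\le1,\qquad \sum_{a,b}y(a,b)\le q^2, \tag{3.1}$$

$$\sum_m y(a,m,b)\le q\,y(a,b),\qquad \sum_e c_ex_e(a,b)\le y(a,b). \tag{3.2}$$

For every $t$ and every dyadic $I$ there are variables $p^t_I(a,b)\le y(a,b)$. We require that $p^t_{[0,q]}$ is 1 at $(s,z)$ and 0 elsewhere. If $I$ has length at least 2, there are also variables $p^t_I(a,m,b)\le y(a,m,b)$, with

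$$\sum_m p^t_I(a,m,b)=p^t_I(a,b),\quad \sum_b p^t_I(a,m,b)=p^t_{I'}(a,m),\quad \sum_a p^t_I(a,m,b)=p^t_{I''}(m,b). \tag{3.3}$$

If $I$ has length 1 and $a\ne b$, there is an $ab$-flow $g^t_{I,a,b}$ of value $p^t_I(a,b)$ in the subgraph of $J_t+E$ induced by $U_t(a,b)$. For every link $e$,

$$g^t_{I,a,b}(e)\le x_e(a,b),\qquad \sum_{I,a,b}g^t_{I,a,b}(e)\le x_e. \tag{3.4}$$

**Lemma 3.1.** *This system is feasible.*

*Proof.* Let $F^*$ be optimal, and fix a simple $sz$-path $P_t$ in each $J_t+F^*$. Select each $e\in F^*$ independently with probability $\min\{1,\gamma c_e\}$, where $\gamma=5\ln N/\eta$. The paths have at most $N^4$ subpaths, and a subpath of cost more than $\eta$ has no selected link with probability at most $N^{-5}$. The expected number of selected links is at most $\gamma$. So some selection of at most $2\gamma$ links meets every subpath of cost more than $\eta$.

Let $A$ consist of $s,z$ and the ends of these links. Then $|A|\le q$. List the nodes of $A$ on $P_t$ in order, and pad with copies of $z$ to get a sequence $s=a_0,\dots,a_q=z$. The part of $P_t$ between $a_{j-1}$ and $a_j$ is a single link or has cost at most $\eta$. In both cases it lies in $U_t(a_{j-1},a_j)$.

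Let $x$ be the incidence vector of $F^*$. Let $y$ indicate that all its arguments lie in $A$, and put $x_e(a,b)=x_e\,y(a,b)$. For $I=[i,j]$, let $p^t_I$ indicate the pair $(a_i,a_j)$ and the triple $(a_i,a_{(i+j)/2},a_j)$. Let the flows be the parts of $P_t$. All constraints hold, the last one because $P_t$ is simple. □

### 3.2 The algorithm

Given a solution of the system, a *tree of level $i$* is the following random object. Each of its vertices has a label $(I,a,b)$, and the root has label $([0,q],s,z)$. A vertex with $y(a,b)=0$ does nothing. Any other vertex acts as follows.

- If $I$ has length at least 2, it makes $D^{54}$ independent *draws*. A draw returns the node $m$ with probability $y(a,m,b)/(q\,y(a,b))$, and returns nothing with the remaining probability. Each draw that returns $m$ creates two children, labeled $(I',a,m)$ and $(I'',m,b)$.
- If $I$ has length 1, it is a *leaf*, and takes a $(D^{42}Y^i)$-sample of the vector $x(a,b)/y(a,b)$.

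The *links of the tree* are the links sampled at its leaves. There are at most $(2D^{54})^{13d}\le2^{715d^2}$ leaves. By (3.2), the links of the tree have expected cost at most $XY^i$.

The algorithm has three steps.

1. Solve the system, and buy an $(N/D)$-sample $S$ of $x$.
2. For each $i=0,\dots,B-1$, generate independent trees of level $i$ and buy their links. The number of these trees is a Poisson variable with mean $n_i/(XD^2)$.
3. For each $t$, buy a cheapest $sz$-path in $J_t+E$, where the links bought in Steps 1 and 2 have cost zero.

The output is feasible. Step 1 has expected cost at most $N/D$, and Step 2 at most $BN/D^2\le N/D$. So Theorem 1.4 follows from the next statement.

**Theorem 3.1.** *For every $t$, the expected amount paid for $t$ in Step 3 is $O(1/D)$.*

The rest of this section proves Theorem 3.1. We fix $t$ and omit it from the notation. All objects defined from now on are used only in the analysis.

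The payment never exceeds $\mathrm{dist}(s,z)\le1$. Hence we may fix a sample $S$ that satisfies Lemma 2.1(ii). Since $2D\ln N\le D^2$, for every $\pi$ we have:

$$\text{if no link of $S$ is ascending, then the ascending links have $x$-value at most } D^2. \tag{3.5}$$

It suffices to show that the payment is at most $40/D$ with probability at least $1-1/D$ over the trees.

### 3.3 Routes and blocks

A *route* is a node sequence $\omega=(a_0,\dots,a_q)$ with $a_0=s$ and $a_q=z$. Its *legs* are the $q$ consecutive pairs $(a_{j-1},a_j)$, and its *length* is $\sum_j\mathrm{dist}(a_{j-1},a_j)$.

Define a distribution $\nu$ on routes from the top down: if the ends of $I$ have received the nodes $a,b$, its midpoint receives $m$ with probability $p_I(a,m,b)/p_I(a,b)$. By (3.3), the pair at the ends of $I$ has distribution $p_I$.

A route in the support of $\nu$ is *regular* if its length is at most 8, and for every dyadic $I$ the pair $(a,b)$ at the ends of $I$ satisfies $p_I(a,b)\ge y(a,b)/D^{40}$.

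An $ab$-flow of value $p$ costs at least $p\cdot\mathrm{dist}(a,b)$. So by (3.4) and (3.1), the expected length of a route is at most 1. By (3.1), the second condition fails with probability at most $2q\cdot q^2/D^{40}=2/D$. Thus

$$\Pr_{\omega\sim\nu}[\omega\text{ is regular}]\ge 3/4. \tag{3.6}$$

Call a leg $(a,b)$ *$i$-thin* if $|U(a,b)|\le DY^i$. Every long leg is $i$-thin.

We read a route from a tree of level $i$ by rejection sampling, starting at the root. At a non-leaf vertex $(I,a,b)$, examine the draws in order, and accept a draw $m$ with probability $p_I(a,m,b)/y(a,m,b)$. Continue with both children of the first accepted draw, and abort if there is none. If we never abort, we obtain a route $\omega$ and one leaf for each of its legs. The tree *delivers* $\omega$ if, in addition, for each $i$-thin leg $(a,b)$ the links of its leaf together with $J$ contain an $ab$-path.

**Lemma 3.2.** *A tree of level $i$ delivers a given regular route $\omega$ with probability at least $\nu(\omega)/2$.*

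*Proof.* Consider a non-leaf vertex $(I,a,b)$ that agrees with $\omega$. A draw is accepted with probability $p_I(a,b)/(q\,y(a,b))\ge D^{-53}$, so we abort there with probability at most $e^{-D}$. Otherwise, the first accepted draw has exactly the distribution that defines $\nu$.

Now consider the leaf of an $i$-thin leg $(a,b)$ with $a\ne b$. The subgraph induced by $U(a,b)$ has at most $2^{DY^i}$ cuts separating $a$ from $b$. If no free arc of this subgraph leaves such a cut, then by (3.4) the links of the subgraph that leave it have $x(a,b)$-value at least $p_I(a,b)\ge y(a,b)/D^{40}$. The leaf misses all these links with probability at most $e^{-D^2Y^i}$. So it fails to connect $a$ to $b$ with probability at most $e^{-D}$.

Hence $\omega$ is delivered with probability at least $\nu(\omega)(1-e^{-D})^{2q}\ge\nu(\omega)/2$. □

Fix sets $V=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_B\supseteq\{s,z\}$ with $|Z_i|\le n_i$, such that $Z_i$ meets every set $U(a,b)$ of size more than $DY^i$. To see that they exist, list $s,z$ first and the other nodes in random order, and let $Z_i$ consist of the first $\lfloor n_i\rfloor$ nodes. Each of the at most $(B+1)N^2$ conditions fails with probability at most $e^{-D/2}$. The *rank* of a node is $\ell(v)=\max\{i:v\in Z_i\}$.

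The *extension* of a route is obtained by inserting, in the middle of each short leg $(a,b)$, a fixed node of maximum rank in $U(a,b)$. Each step of the extension is either a long leg or a *half-leg*. A half-leg has distance at most $\eta$.

**Definition 3.2.** An *$i$-block* of a route is the part of its extension between two consecutive occurrences of nodes of $Z_i$.

The $i$-blocks partition the steps of the extension, and they refine the $(i+1)$-blocks.

**Lemma 3.3.** *Suppose that a tree of level $i$ delivers $\omega$, and that $\omega$ has an $i$-block from $u$ to $v$. Then $J+E$ has a $uv$-walk whose links outside the tree cost at most $2\eta$.*

*Proof.* The block consists of whole legs and at most two further half-legs. If a short leg $(a,b)$ lies wholly in the block, its inserted node is not in $Z_i$. Then $U(a,b)$ misses $Z_i$, so the leg is $i$-thin. Thus the tree connects all the whole legs, and we pay only for the half-legs. □

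### 3.4 A flow that schedules the blocks

Let $\Xi$ be the family of subsets of $\{0,\dots,B-1\}$ of size at most $d$. Then $|\Xi|\le(32e)^d\le D^7$. We define an auxiliary digraph. Its vertices, called *states*, are the pairs $(v,\Pi)\in V\times\Xi$. Informally, $\Pi$ lists the levels at which a loss has not yet been repaired. Its arcs, called *moves*, are of four kinds.

| Move | From | To | Condition | Price |
|---|---|---|---|---|
| free | $(u,\Pi)$ | $(v,\Pi)$ | $J+S$ has a $uv$-path | $0$ |
| buy | $(u,\Pi)$ | $(v,\Pi)$ | $\mathrm{dist}(u,v)<\infty$ | $\mathrm{dist}(u,v)$ |
| jump of level $i$ | $(u,\Pi)$ | $(v,\Pi\cup\{i\})$ | $u,v\in Z_i$ and $i\notin\Pi$ | $2\eta$ |
| reset | $(v,\Pi)$ | $(v,\{i\in\Pi:i\ge\ell(v)\})$ | none | $0$ |

Put $\hat s=(s,\emptyset)$ and $\hat z=(z,\emptyset)$. Given a real function $\pi$ on the states, the *gain* of a move is the value of $\pi$ at its head minus the value at its tail.

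**Definition 3.3.** A *plan* for a route $\omega$ is a multiset of at most $D^{11}$ non-free moves, of total price at most $10/D$. Each of its jumps of level $i$ must go from the first node to the last node of an $i$-block of $\omega$.

**Lemma 3.4.** *Suppose that no free move has positive gain under $\pi$. Then with probability at least $1/2$, a route $\omega\sim\nu$ is regular and has a plan of total gain at least $\pi(\hat z)-\pi(\hat s)$.*

*Proof.* Call a leg $(a,b)$ *marked* if $\pi(b,\Pi)>\pi(a,\Pi)$ for some $\Pi\in\Xi$.

Fix $\Pi$. No arc of $J+S$ is ascending for $\pi(\cdot,\Pi)$. So if $\pi(b,\Pi)>\pi(a,\Pi)$, every path of the flow $g_{I,a,b}$ uses an ascending link. By (3.4) and (3.5), the expected number of legs marked because of $\Pi$ is at most $D^2$.

The expected number of marked legs is therefore at most $D^9$. By (3.6) and Markov's inequality, with probability at least $1/2$ the route is regular and has at most $D^{10}$ marked legs. Fix such a route.

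*Choosing blocks.* For $i<B$, an $i$-block is *heavy* if it contains more than half of the marked long legs of the $(i+1)$-block containing it. Consider one marked long leg and the blocks containing it. Whenever its $i$-block is not heavy, the number of marked long legs at least doubles in passing to its $(i+1)$-block. So this happens for at most $10d$ of the $32d$ values of $i$.

Choose $d$ levels from $\{0,\dots,B-1\}$ independently and uniformly. The leg lies in no heavy block of a chosen level with probability at most $(10/32)^d\le1/D$. The route has length at most 8. Hence there is a set $\Theta$ of at most $d$ levels such that the marked long legs outside the heavy blocks of these levels have total distance at most $8/D$.

*Select* the inclusion-maximal blocks among the heavy blocks with levels in $\Theta$. A block that qualifies at several levels is given the highest one. The selected blocks share no step, and there are at most $D^{10}$ of them. Two selected blocks of the same level $i$ lie in different $(i+1)$-blocks.

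*Building the plan.* Traverse the extension, starting with $\Pi=\emptyset$.

- Cross each selected block by a jump of its level.
- After each selected block, consider the stretch from its last node to the first node of the next selected block, or to the end of the route if there is none. Include both ends. Make one reset, at a position of maximum rank in this stretch.
- Call a short leg *broken* if its inserted node is an end of a selected block or the position of a reset. Make a buy move for each step outside the selected blocks that belongs to a marked or a broken leg.
- Skip all remaining legs, leaving $\Pi$ unchanged.

We check that the jumps are legal. Always $\Pi\subseteq\Theta$, so $\Pi\in\Xi$. Between two selected blocks of level $i$ there is a position of rank at least $i+1$. If it is interior to a selected block, the ends of that block have even larger rank. So one of the resets between the two blocks has rank at least $i+1$, and removes $i$ from $\Pi$. The last reset has rank $B$, so the traversal ends at $\hat z$.

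The changes of $\pi$ along the traversal sum to $\pi(\hat z)-\pi(\hat s)$. A skipped leg is unmarked, so it does not increase $\pi$. Hence the moves have the required total gain.

There are at most $D^{10}$ jumps, $D^{10}$ resets and $3D^{10}$ broken legs, and so at most $8D^{10}$ buy moves. This is at most $D^{11}$ moves in all. The long legs that are bought have total price at most $8/D$, and every other move has price at most $2\eta$. The total price is at most $8/D+2\eta D^{11}=10/D$. □

Let $\mathcal P$ be the set of probability distributions $\theta$ on pairs $(\omega,\Gamma)$, where $\omega$ is a regular route and $\Gamma$ is a plan for it, such that
$$\sum_\Gamma\theta(\omega,\Gamma)\le2\nu(\omega)\qquad\text{for every }\omega.$$
This is a polytope. It is nonempty, by Lemma 3.4 with $\pi=0$. Let $\sigma_\theta(M)$ be the expected multiplicity of the move $M$ in a plan drawn from $\theta$.

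**Lemma 3.5.** *There are $\theta\in\mathcal P$ and an acyclic unit $\hat s\hat z$-flow $f$ such that $f(M)\le\sigma_\theta(M)$ for every non-free move $M$, and no two free moves with positive flow are consecutive.*

*Proof.* Consider the vectors $\sigma_\theta+\phi$, where $\theta\in\mathcal P$ and $\phi\ge0$ is supported on the free moves. Their net inflow vectors form a nonempty polyhedron. Suppose that this polyhedron does not contain the net inflow vector of a unit $\hat s\hat z$-flow. By separation there is $\pi$ such that, for all $\theta$ and $\phi$,
$$\sum_M(\sigma_\theta+\phi)(M)\cdot\mathrm{gain}(M)<\pi(\hat z)-\pi(\hat s).$$

As $\phi$ is unbounded, no free move has positive gain. Condition $\nu$ on the event of Lemma 3.4, and give each route the plan from that lemma. The resulting $\theta$ lies in $\mathcal P$ and violates the inequality for $\phi=0$, a contradiction.

So for some $\theta\in\mathcal P$ there is a unit flow bounded by $\sigma_\theta$ on the non-free moves. Among such flows choose $f$ with $\sum_Mf(M)$ minimum. Then $f$ is acyclic. The free moves are transitively closed, so two consecutive ones with positive flow could be shortcut, contradicting minimality. □

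Fix these $\theta$ and $f$. They do not depend on the trees.

### 3.5 Proof of Theorem 3.1

Each tree *opens* at most one jump, as follows. Suppose that a tree of level $i$ delivers a regular route $\omega$, and let $\beta_i(\omega)$ be the probability of this event. Choose a plan $\Gamma$ with probability $\theta(\omega,\Gamma)/(4\beta_i(\omega))$, and no plan with the remaining probability. These probabilities sum to at most 1, by Lemma 3.2. Then choose each element of $\Gamma$ with probability $D^{-11}$, taking at most one. If the chosen element is a jump of level $i$, open it.

A tree of level $i$ opens a given jump $M$ of that level with probability $\sigma_\theta(M)/(4D^{11})$. Since the numbers of trees are independent Poisson variables, different jumps are open independently. The expected number of trees that open $M$ is
$$\frac{n_i\,\sigma_\theta(M)}{4XD^{13}}\ge\frac{n_if(M)}{X^2}.$$
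Let $o(M)$ be the probability that $M$ is open. From $1/(1-e^{-u})\le1+1/u$ we get, when $f(M)>0$,

$$\frac1{o(M)}\le1+\frac{X^2}{n_if(M)}\qquad\text{for a jump $M$ of level }i. \tag{3.7}$$

By Lemma 3.3, the payment in Step 3 is at most the price of any $\hat s\hat z$-path all of whose jumps are open.

Let $P$ be the random $\hat s\hat z$-path that leaves each state along a move chosen in proportion to $f$. As $f$ is acyclic, $P$ uses each move $M$ with probability $f(M)$. Let $\mu(\xi)$ be the probability that $P$ visits the state $\xi$. A state $\xi=(v,\Pi)$ has rank $\ell(v)$, and is *frequent* if $\mu(\xi)\ge1/(D^8n_{\ell(v)})$.

A path in the support of $f$ is *good* if its price is at most $40/D$, it has at most $D^{12}$ moves, and all its states are frequent. The expected price of $P$ is at most $10/D$. By Lemma 3.5, its expected number of moves is at most $2D^{11}+1$. There are at most $D^7n_i$ states of rank $i$, so $P$ visits a non-frequent state with probability at most $(B+1)/D$. Hence $P$ is good with probability at least $1/2$.

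**Lemma 3.6.** *Let $M_1,\dots,M_r$ be jumps of levels $i_1,\dots,i_r$. The probability that $P$ is good and uses them in this order is at most*
$$\prod_{j=1}^rf(M_j)\cdot\prod_{j=1}^{r-1}D^8\sqrt{n_{i_j}n_{i_{j+1}}/Y}.$$

*Proof.* Put $m_j=\max\{i_j,i_{j+1}\}$ if $i_j\ne i_{j+1}$, and $m_j=i_j+1$ otherwise. Then $2m_j\ge i_j+i_{j+1}+1$, and so $n_{m_j}\le\sqrt{n_{i_j}n_{i_{j+1}}/Y}$.

Any path from the head of $M_j$ to the tail of $M_{j+1}$ contains a state of rank at least $m_j$. If the two levels differ, one of its ends is such a state. If they are equal, the path must remove $i_j$ from $\Pi$, and this requires a reset at rank at least $i_j+1$. On a good path, this state is frequent.

From a state $\xi$, the walk goes on to use $M_{j+1}$ with probability at most $f(M_{j+1})/\mu(\xi)$. For a frequent state of rank at least $m_j$, this is at most $f(M_{j+1})D^8n_{m_j}$. Now apply the strong Markov property at the first such state after $M_j$, for $j=1,\dots,r-1$. □

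Define the weighted number of surviving paths
$$W=\sum_{P\text{ good}}\Pr[P]\prod_{\text{jumps }M\in P}\frac{\mathbf 1[M\text{ is open}]}{o(M)}.$$
Then $\mathbb EW\ge1/2$, and
$$\mathbb EW^2=\sum_{P,P'\text{ good}}\Pr[P]\Pr[P']\prod_{\text{jumps }M\in P\cap P'}\frac1{o(M)}.$$

Apply (3.7), and expand the product as a sum over sets of common jumps. The empty set contributes $(\mathbb EW)^2$. A good path $P$ has at most $D^{12r}$ sets of $r$ jumps. By acyclicity, a path $P'$ containing such a set uses it in the same order as $P$. By Lemma 3.6, the sum over $P'$ for this set is at most
$$\prod_{j=1}^r\frac{X^2}{n_{i_j}}\cdot\prod_{j=1}^{r-1}D^8\sqrt{\frac{n_{i_j}n_{i_{j+1}}}{Y}}
=\frac{X^2}{\sqrt{n_{i_1}n_{i_r}}}\left(\frac{D^8}{X}\right)^{r-1}.$$

Every $n_i$ is at least $Y=X^6$. Therefore
$$\mathrm{Var}\,W\le\frac{D^{12}}{X^4}\sum_{r\ge1}\left(\frac{D^{20}}X\right)^{r-1}\le\frac1{4D}.$$

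By Chebyshev's inequality, $\Pr[W=0]\le1/D$. If $W>0$, some good path has only open jumps, and the payment is at most $40/D$. This proves Theorem 3.1, and with it Theorems 1.4 and 1.1. □

## 4 Algorithm for general SND (Proof of Theorem 1.2)

We show that independent rounding at rate $O(N/\log N)$ is feasible with high probability. In this section $\rho=8N/\ln N$.

We use Janson's inequality [11, Section 2.2] in the following form. Let $S$ contain the elements of a finite set independently. Let $A_1,\dots,A_m$ be nonempty subsets with weights $w_i>0$, and put $W=\sum_iw_i\mathbf 1[A_i\subseteq S]$. Then
$$\Pr[W=0]\le\exp\left(-\frac{(\mathbb EW)^2}{2\Delta}\right),\qquad\text{where }\ \Delta=\sum_{i,j:\,A_i\cap A_j\ne\emptyset}w_iw_j\Pr[A_i\cup A_j\subseteq S].$$
The sum is over ordered pairs and includes $i=j$. The weighted form follows from the usual one by repeating sets and taking limits.

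**Lemma 4.1.** *Let $J$ be a set of free arcs, and let $x\ge0$ be a vector on a set $E$ of links. Suppose that $x(\delta_E(W))\ge1$ for every $st$-cut $W$ with $\delta_J(W)=\emptyset$. If $S_1,S_2$ are independent $\rho$-samples of $x$, then $J+S_1+S_2$ has an $st$-path, except with probability $N^{-N}+\exp(-\sqrt N/\ln^3N)$.*

*Proof.* Fix $S_1$ satisfying Lemma 2.1(ii), and regard its links as free. Each remaining link lies in $S_2$ with probability $\rho x_e<1$. Give the free arcs infinite capacity and the links capacities $x$. There is a unit $st$-flow. Choose an acyclic one, $f$, that minimizes the total flow on links.

By the optimality conditions for min-cost flow, there is a potential $\pi$ for which no free arc is ascending and every link with positive flow is ascending. So the total flow on links is at most $K=2N\ln N/\rho=\frac14\ln^2N$.

Let $f_u$ be the flow leaving $u$, and let $P$ be the random $st$-path that leaves $u$ along $e$ with probability $f_e/f_u$. Put
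$$\Lambda(P)=\prod_{u\in P,\ u\ne t}\left(1+\frac1{\rho f_u}\right).$$
The path visits $u\neq t$ with probability $f_u$, so $\mathbb E\ln\Lambda(P)\le N/\rho=\frac18\ln N$. Call $P$ *good* if it has at most $4K$ links and $\Lambda(P)\le\sqrt N$. By Markov's inequality, $P$ is good with probability at least $1/2$.

If some good path has no link, we are done. Otherwise apply Janson's inequality to the link sets of the good paths, with weights $\Pr[P]/\prod_{e}\rho x_e$, the product being over the links of $P$. Then $\mathbb EW\ge1/2$. With $P'$ an independent copy of $P$,
$$\Delta\le\sum_{P\text{ good}}\Pr[P]\sum_{Q}\frac{\Pr[Q\subseteq P']}{\prod_{e\in Q}\rho x_e},$$
where $Q$ ranges over the nonempty sets of links of $P$.

Let $Q$ consist of $e_1,\dots,e_r$ in their order on $P$, with tails $u_1,\dots,u_r$. By acyclicity and the Markov property, $\Pr[Q\subseteq P']\le f_{e_1}\prod_{j\ge2}f_{e_j}/f_{u_j}$. Since $f\le x$ on links, the term of $Q$ is at most $\rho^{-1}\prod_{j\ge2}(\rho f_{u_j})^{-1}$.

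There are at most $4K$ choices of $e_1$, and for each of them these terms sum to at most $\Lambda(P)/\rho$. Thus $\Delta\le4K\sqrt N/\rho=\ln^3N/(8\sqrt N)$, and the lemma follows. □

Let $x$ be an optimal LP solution for Arc-SND, and let $S_0,S_1,S_2$ be independent $\rho$-samples of $x$. Their union has expected cost at most $3\rho\sum_ec_ex_e$. We claim that it is feasible with probability $1-o(1)$.

Fix $S_0$ satisfying Lemma 2.1(i). Consider a pair $(s,t)$ whose connectivity in $S_0$ is $r(s,t)-b$ with $b\ge1$. Then $b\le2\ln N$. Let $J$ be its residual graph, and let $E'=E\setminus S_0$. By (2.1), every $st$-cut $W$ satisfies
$$|\delta_J(W)|+x(\delta_{E'}(W))\ge b.$$

If the union of the three samples violates the requirement of this pair, then by (2.1) some set $Q$ of fewer than $b$ arcs of $J+E'$ meets all $st$-paths in $J+((S_1\cup S_2)\cap E')$. But for any fixed $Q$ of this size, the free arcs $J-Q$ and the links $E'-Q$ satisfy the hypothesis of Lemma 4.1. There are $e^{O(\ln^2N)}$ choices of the pair and of $Q$, so the claim follows from the union bound.

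Feasibility can be tested by max-flow computations. Repeating the sampling until it succeeds proves Theorem 1.2. □

## 5 The integrality gap (Proof of Theorem 1.3)

There is a constant $g$ such that, for infinitely many $w$, some $g$-regular graph on $\{1,\dots,w\}$ has a normalized adjacency matrix $A$ with $\|A-\frac1w\mathbf 1\mathbf 1^{\top}\|\le1/4$; see [10]. By König's edge coloring theorem, $A$ is the average of the matrices of $g$ permutations $\tau_1,\dots,\tau_g$. Put $L=\lceil\log w\rceil+2$.

**The graph.** The edges of cost 1 are $a_{i,j}b_{i,j}$, for $1\le i\le L$ and $1\le j\le w$. All other edges have cost 0. The root $s$ is adjacent to every $a_{1,j}$, and a node $y$ is adjacent to every $b_{L,j}$.

For each $i<L$, $j\le w$ and $\gamma\le g$ there is a *switch* $u=u_{i,j,\gamma}$, adjacent to $b_{i,j}$ and $a_{i+1,\tau_\gamma(j)}$. It has a *twin* $u'$, adjacent to $u$ and $s$. Let $m$ be the number of switches.

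There is a set $T$ of $wL+1$ terminals. They form a clique, and each is adjacent to $s$ and $y$. Each terminal $t$ has a word $(\gamma_1,\dots,\gamma_{L-1})$, chosen below. A switch $u_{i,j,\gamma}$ is *open* for $t$ if $\gamma=\gamma_i$, and is *closed* otherwise. Join $t$ to its closed switches and to the twins of its open switches.

Every terminal has requirement $k=m+|T|+1$. The number of nodes is $n=\Theta(w\log w)$.

**Feasible solutions.** Fix $t$. The edges of cost 0 contain the following $k-1$ internally disjoint paths:

- the edge $ts$;
- the path $t\,t'\,s$ for each other terminal $t'$;
- the path $t\,u\,u'\,s$ for each closed switch $u$;
- the path $t\,u'\,s$ for each open switch $u$.

The open switches join the edges of cost 1 into $w$ disjoint paths, which we call the *tracks* of $t$. Each track has one edge of cost 1 for every $i$. If all the edges of some track are bought, this track and $y$ give a $k$th path.

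Conversely, delete the edge $ts$ and the $k-2$ neighbors of $t$ other than $s,y$. Each remaining twin is now adjacent only to $s$. So every remaining $st$-path runs along a whole track. Hence $t$ is satisfied if, and only if, one of its tracks is bought entirely. In particular, this is an instance of Rooted SND Augmentation.

Give value $1/w$ to the edges of cost 1 and value 1 to all other edges. For each terminal, this vector is the average of $w$ subgraphs that satisfy it. So the LP value is at most $L$.

**Choosing the words.** Choose them independently and uniformly. Fix a set $F$ of at most $wL/8$ edges of cost 1. Let $R_i$ be the orthogonal projection onto the coordinates $j$ with $a_{i,j}b_{i,j}\in F$, and let $\beta_iw$ be the number of these coordinates. Then $\|R_{i+1}AR_i\|\le\sqrt{\beta_i\beta_{i+1}}+1/4$, and
$$\sum_{i<L}\sqrt{\beta_i\beta_{i+1}}\le\sum_i\beta_i\le\frac L8\le\frac{L-1}4.$$

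For a random word, each track follows a random walk with transition matrix $A$. By the inequality of arithmetic and geometric means, the expected number of tracks of $t$ bought by $F$ is
$$\mathbf 1^{\top}R_LAR_{L-1}\cdots AR_1\mathbf 1\le w\prod_{i<L}\left(\sqrt{\beta_i\beta_{i+1}}+\frac14\right)\le w\,2^{-(L-1)}\le\frac12.$$

So $F$ satisfies all terminals with probability at most $2^{-(wL+1)}$. There are at most $2^{wL}$ sets $F$. Hence for some choice of the words, $\mathsf{opt}>wL/8$. The integrality gap is then at least $w/8=\Omega(n/\log n)$. □

## 6 Open problems

- Does Rooted SND admit ratio $n^{1-\delta}$ for a constant $\delta>0$? Our analysis needs $\Theta(\log D)$ scales separated by factors $D^{\Theta(\log D)}$, and this limits it to $\log D=O(\log^{1/3}n)$.
- Can the integrality gap be beaten when there are $\Theta(n^2)$ demand pairs? Step 3 of our algorithm pays for each pair separately, which is the source of the term $h$ in Theorem 1.1.
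- Can Theorems 1.1 and 1.2 be derandomized?
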